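# A Slightly Perturbed Reference Dataset Can Trap Distributed Distillation of Wide Tanh Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed distillation, devices exchange predictions on a public unlabeled reference dataset instead of exchanging weights. Bistritz, Mann and Bambos proved that the gradients of this method converge to zero. We show that their guarantee cannot be improved to one of small loss, even for wide networks whose weight-sharing objective has no suboptimal basin.

Let $N$ devices use the same tanh architecture, of any depth, with $K$ classes, input dimension $d\ge (N-1)(K-1)+2$, and width at least $d$, $2K$ and the number of labeled examples. Take almost any bias-free weights and apply the common affine map of the logits that best fits the private data, assuming that a best fit exists. Draw $Q$ Gaussian reference points, where $Q$ is at least twice the parameter count of one device. With high probability, these points can be moved by a relative distance $O(\sqrt{(NK\log d+\log Q)/d})$, in a way that depends on the weights, with the following effect. For every large enough distillation weight, the objective has a local minimum with positive definite Hessian next to the untrained networks. Started at these networks with small steps, the algorithm stays near them forever with high probability.

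For Gaussian private data labeled by a random linear classifier, the loss there approaches that of uniform guessing as the dimension and sample size grow, while the infimum is zero. For one hidden layer and fixed private data with at least $K$ examples per class, the width needed to exclude suboptimal basins for all reference datasets and distillation weights is $\Theta(Q)$.

## 1 Introduction

Devices that train together without pooling their data need some other object to agree on. In Federated Learning (FL) and Distributed-SGD this object is the weight vector, which is expensive to transmit. Distributed Distillation (D-Distillation) [1], a decentralized form of co-distillation [2], asks the devices to agree only on their soft-decisions for a set of public unlabeled inputs.

The guarantee in [1, Theorem 3] is that the gradients of the regularized losses vanish almost surely. Its value depends on the quality of the stationary points. Bistritz et al. give two reasons for optimism. Neural networks have many local minima of similar loss, so devices need not find the same one [1, Section 3.1]. In addition, a larger reference dataset should leave fewer stationary points and transfer more knowledge [1, Section 12.3].

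For weight sharing, optimism has a rigorous basis. Once the last hidden layer is as wide as the labeled dataset is large, the loss has no suboptimal basin [3, 4]. Distillation adds no labels, and its regularizer vanishes whenever the devices hold equal weights. It is therefore natural to ask whether the same width protects D-Distillation. We show that it does not.

### 1.1 Reference Datasets That Freeze Training

Suppose that the devices hold different networks that happen to agree at some input. Adding this input to the reference dataset changes neither the objective nor its gradient at the current weights. However, it penalizes every move that breaks the agreement.

We prove that, for generic tanh networks, enough such inputs block every move except a common affine transformation of the logits. Only $K(K-1)$ degrees of freedom remain, whatever the depth and width. Moreover, in high dimension a typical Gaussian input lies close to one at which all the bias-free networks agree.

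Under the dimension and width conditions of Section 2, this gives three results.

- A perturbation of a Gaussian reference dataset creates a nondegenerate local minimum next to almost any calibrated bias-free networks, and D-Distillation can remain there forever (Theorem 3).
- For one hidden layer and fixed private data with at least $K$ examples per class, the worst-case width needed to exclude suboptimal basins is linear in the number of *unlabeled* points (Corollary 5).
- On high-dimensional Gaussian data with a random linear labeling, the loss at this minimum is asymptotically at chance level (Theorem 10).

These are worst-case results. The perturbation is chosen with knowledge of the weights, and we make no claim about an unperturbed Gaussian sample. The distillation weight must exceed a threshold that we do not estimate.

### 1.2 Previous Work

The closest results concern supervised training. Wide networks have no suboptimal basins or valleys under several sets of assumptions [3, 4, 5]. Our upper bound on the width is an application of their argument. Ding, Li and Sun [6] choose labels that create suboptimal local minima at arbitrary width, but at large width such minima are not enclosed by a barrier. Spurious minima also arise when a network must match a fixed teacher [7]. Our construction leaves the labels untouched and has no fixed teacher. Its minimum has a positive definite Hessian and lies next to prescribed generic hidden weights.

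For matrix factorization, a consensus penalty on the weights preserves a benign landscape [8]. Taya et al. [9] argue that consensus on predictions can avoid the non-convexity of weight averaging. Fang et al. [10] prove convergence of gossip distillation to a neighborhood, under frozen-kernel and alignment assumptions. On the negative side, repeated distillation can degrade kernel regression [11], students often fail to match teachers in experiments [12], and unlabeled data can be used to poison semi-supervised learning [13]. We know of no earlier proof that a reference dataset can create suboptimal basins at widths where weight sharing has none.

Tanh networks are known to be identifiable, and to have nondegenerate parameter derivatives, under suitable genericity conditions when their outputs are observed on the whole input space [14, 15, 16]. We need an infinitesimal statement that uses only the locus where several networks coincide, and we derive it from Ax's theorem [17]. Our bound on the distance to this locus is an elementary relative of Gromov's waist inequality [18]. It uses concentration of measure as in work on adversarial examples [19].

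## 2 Problem Formulation

There are $N\ge2$ devices and $K\ge2$ classes. Put $k=K-1$ and $c=(N-1)k$. Every device has a fully connected network with $\ell\ge1$ hidden layers of width $h$:

$$
\tau_0=x\in\mathbb R^d,\qquad u_l=U_l\tau_{l-1}+b_l,\qquad \tau_l=\tanh(u_l),\qquad f=V\tau_\ell+v\in\mathbb R^k .
$$

Its soft-decision is $s=\pi(f)$, where $\pi(f)=\operatorname{softmax}(f,0)$. Fixing the last logit at zero removes the shift redundancy of the softmax. A superscript $n$ identifies the device. All weights and biases are trainable. They form $\theta^n\in\mathbb R^p$, and $\theta=(\theta^1,\dots,\theta^N)$.

Device $n$ has a labeled private dataset $\mathcal D_n$, and $M=\sum_n|\mathcal D_n|$. Throughout, the private inputs are nonzero and distinct up to sign, and

$$
d\ge c+2,\qquad h\ge\max\{d,M,2K\}. \tag{1}
$$

As in the experiments of [1], the private loss is the cross-entropy,
$$L_n(\theta^n)=-\sum_{(x,y)\in\mathcal D_n}\log s^n_y(x).$$

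**Definition 1.** For a reference dataset $\mathcal D_r$ of size $Q$ and a weight $\rho>0$, the *distillation objective* of [1] is $F=L+\rho R$, where

$$
L(\theta)=\sum_nL_n(\theta^n),\qquad R(\theta)=\sum_{x\in\mathcal D_r}\sum_n\|s^n(x)-\bar s(x)\|^2,\qquad \bar s=\frac1N\sum_ns^n .
$$

**Definition 2.** A *trap* of a continuous function $F$ is a nonempty compact set $B$ such that
$$\inf F<\min_BF<\min_{\partial B}F.$$

A small ball around a suboptimal local minimum with positive definite Hessian is a trap.

D-Distillation [1, Algorithm 1] has a parameter $\beta=N\rho$ and step sizes $\eta_t$. It uses a doubly stochastic matrix $W=(w_{m,n})$ with positive diagonal and a strongly connected graph. Device $n$ stores a probability vector $z^n_t(x)$ for each $x\in\mathcal D_r$. Each iteration draws fresh uniform mini-batches, with the reference batch common to all devices. Device $n$ subtracts from its weights $\eta_t$ times the unbiased mini-batch estimate of

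$$
\nabla L_n(\theta^n_t)+2\rho\sum_{x\in\mathcal D_r}\big(\nabla s^n_t(x)\big)^T\big(s^n_t(x)-z^n_t(x)\big). \tag{2}
$$

For $x$ in the reference batch it also sets

$$
z^n_{t+1}(x)=\sum_mw_{m,n}z^m_t(x)-2\beta\eta_t\big(z^n_t(x)-s^n_t(x)\big), \tag{3}
$$

and it leaves the other entries unchanged. The conclusion of [1, Theorem 3] is exactly $\nabla F(\theta_t)\to0$.

## 3 Traps in Distributed Distillation

We call $\theta^\circ$ *bias-free* if all its biases are zero. "Almost every bias-free $\theta^\circ$" refers to Lebesgue measure on the weight matrices, so it covers the usual independent random initializations.

For $A\in\mathbb R^{k\times k}$ and $e\in\mathbb R^k$, the *recalibration* $\theta^\circ_{A,e}$ replaces every output layer $(V^n,v^n)$ by $(AV^n,Av^n+e)$. The hidden layers are unchanged. This is matrix scaling [20], with one map shared by all devices. Consider the convex problem

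$$
\min_{A,e}\;L(\theta^\circ_{A,e}). \tag{4}
$$

When it has a minimizer $(A^*,e^*)$, we write $\theta^*=\theta^\circ_{A^*,e^*}$ and $L^*=L(\theta^*)>0$. Thus $\theta^*$ is obtained from $\theta^\circ$ by fitting only $K(K-1)$ numbers.

The following is our main result. Its proof is in Section 11 of the supplementary material.

**Theorem 3.** *Assume (1), and let $Q\ge2p-K(K-1)$ and $\delta\in(0,1)$. The following holds for almost every bias-free $\theta^\circ$ for which (4) has a minimizer. Draw $x_1,\dots,x_Q$ independently from $\mathcal N(0,I_d)$. With probability at least $1-\delta$, there is a reference dataset $\mathcal D_r=\{x'_1,\dots,x'_Q\}$ with*

$$
\|x'_j-x_j\|\le C_0\|x_j\|\sqrt{\frac{c\log d+\log(Q/\delta)}{d}}\qquad\text{for all }j, \tag{5}
$$

*where $C_0$ is an absolute constant, such that $R(\theta^*)=0$ and the following statements hold.*

1. *For all sufficiently large $\rho$, the objective $F$ has a local minimum $\theta_\rho$ with positive definite Hessian. As $\rho\to\infty$,*
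$$\theta_\rho\to\theta^*,\qquad F(\theta_\rho)\ge L(\theta_\rho)\ge L^*-O(1/\rho).$$
*In contrast, $\inf F=0$. Hence $F$ has a trap.*

2. *Fix $r,\delta'>0$, the matrix $W$ and the batch sizes. For every sufficiently large $\rho$ there is $\bar\eta>0$ with the following property. If $\sum_t\eta_t^2\le\bar\eta$ and D-Distillation starts at $\theta_1=\theta^*$ with $z^n_1=s^n_1$, then $\sup_t\|\theta_t-\theta^*\|\le r$ with probability at least $1-\delta'$.*

Part 2 allows $\sum_t\eta_t=\infty$. Since $R$ is an unnormalized sum, any prescribed $\rho>0$ can be handled by repeating the reference points sufficiently often. For fixed $\rho$, the trap also survives small changes to the reference points, because the inequalities in Definition 2 are strict.

The global smoothness assumptions of [1] do not exclude the example. Precompose each network with a smooth compactly supported map of its weights that is the identity on a large ball. The soft-decisions then stay away from the boundary of the simplex, so the cross-entropy can be modified near that boundary without changing $L$. The assumptions of [1] now hold. The ball can be chosen to contain both the trap and a point with arbitrarily small objective.

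### 3.1 Comparison with Federated Learning and Distributed-SGD

FL and Distributed-SGD minimize the weight-sharing objective $\vartheta\mapsto\sum_nL_n(\vartheta)$ on $\mathbb R^p$. The argument of [3, 4] gives the following.

**Proposition 4.** *Under (1), the weight-sharing objective and the individual losses $L_n$ have no traps. If also $h\ge Q+M$, then $F$ has no trap, for any reference dataset of size $Q$ and any $\rho>0$.*

Theorem 3 shows that the dependence on $Q$ is necessary.

**Corollary 5.** *Let $\ell=1$. Fix $N$, $K$, $d\ge c+2$ and private data with at least $K$ examples of each class in total. Let $h^*(Q)$ be the least integer such that, at every width $h\ge h^*(Q)$, no reference dataset of size $Q$ and no $\rho>0$ produce a trap. For all sufficiently large $Q$,*

$$
\frac{Q}{2(d+K)}<h^*(Q)\le Q+M .
$$

| | Weight sharing | Distributed Distillation |
|---|---|---|
| Infimum under (1) | $0$ | $0$ |
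| Traps under (1) | None | Possible at every depth and width |
| Width excluding traps, in the setting of Corollary 5 | Independent of $Q$ | $\Theta(Q)$ |

## 4 Landscape Analysis

This section states the lemmas behind Theorem 3. Their proofs are in the supplementary material. We first locate inputs at which the devices agree, and then determine which changes of the weights preserve this agreement.

Define

$$
\Delta(x)=\big(f^n(x)-f^N(x)\big)_{n<N}\in\mathbb R^c,\qquad Z=\{x\ne0:\Delta(x)=0\}.
$$

We call $Z$ the *agreement set*. For bias-free networks the map $\Delta$ is odd, which forces $Z$ to pass close to most inputs.

**Lemma 6.** *For every bias-free $\theta^\circ$ and $\alpha\in(0,1)$, a point $x\sim\mathcal N(0,I_d)$ satisfies*
$$\operatorname{dist}(x,Z)\le C_1\|x\|\sqrt{\frac{c\log d+\log(1/\alpha)}{d}}$$
*with probability at least $1-\alpha$, where $C_1$ is an absolute constant.*

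Let $u(x)\in\mathbb R^H$, with $H=N\ell h$, list the pre-activations of all hidden neurons of all devices. We call $x\in Z$ *regular* if, for every nonzero $q\in\mathbb Q^H$, the $c$ rows of $D_x\Delta(x)$ together with $\nabla_x(q\cdot u)(x)$ are linearly independent. We call the weights *nondegenerate* if every $U^n_l$ is injective and any $k$ columns of each $V^n$ are linearly independent.

**Lemma 7.** *Almost every bias-free $\theta^\circ$ is nondegenerate and has regular points dense in $Z$.*

The next lemma is the central step. A dot denotes the derivative in a direction $\dot\theta$ of the full parameter space, including the biases.

**Lemma 8.** *Let the weights be nondegenerate, with arbitrary biases, and let $\Sigma$ be a neighborhood in $Z$ of a regular point. Suppose that $\dot f^n=\dot f^m$ on $\Sigma$ for two devices $n\ne m$. Then $\dot\theta$ vanishes on the hidden layers of both devices, and there is a single pair $(A,e)$ with*

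$$
(\dot V^j,\dot v^j)=(AV^j,Av^j+e)\qquad\text{for }j\in\{n,m\}. \tag{6}
$$

We will use Lemma 8 to choose $\mathcal D_r\subset Z$ so that the kernel of $\nabla^2R(\theta^*)$ consists only of recalibrations. When $R(\theta^*)=0$, this Hessian has rank at most $cQ$, so such a choice requires $cQ\ge Np-K(K-1)$. For $N=K=2$, the size in Theorem 3 is therefore the smallest with this property.

The private loss controls the remaining directions. Let $\varphi_i\in\mathbb R^k$ be the logit vector of the $i$-th private example at $\theta^\circ$, computed by its owner, and let $y_i$ be its label.

**Lemma 9.** *For almost every bias-free $\theta^\circ$:*

1. *Any $K$ of the vectors $\varphi_i$ are affinely independent.*
2. *If (4) has a minimizer, then its Hessian there is positive definite and $A^*$ is invertible.*
3. *If (4) has no minimizer, then there is $(A,e)\ne0$ such that, for every $i$, the entry of $(A\varphi_i+e,0)$ with index $y_i$ is a largest entry.*

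## 5 Results for Linearly Separable Data

Theorem 3 identifies the limiting loss in the trap as $L^*$. We now evaluate $L^*$ on a task that a linear classifier solves without error.

**Theorem 10.** *Assume (1). Let the private inputs and $g_1,\dots,g_K$ be independent $\mathcal N(0,I_d)$ vectors, and give input $x$ the label $\arg\max_y\langle g_y,x\rangle$. Let $\theta^\circ$ be bias-free and independent of these vectors, with weight matrices that have a joint density. For every $\varepsilon>0$ there is $m_0(\varepsilon,K)$ such that, if $\min\{M,d\}\ge m_0$, then with probability at least $1-\varepsilon$ problem (4) has a minimizer and*

$$
L^*\ge M(\log K-\varepsilon).
$$

The threshold $m_0$ does not depend on the depth or width. Uniform guessing has loss $M\log K$. Thus, for large $\rho$, the devices at $\theta_\rho$ agree almost perfectly on the reference data and satisfy the second-order sufficient conditions for a local minimum. Yet their average loss on their own training examples is essentially that of guessing.

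## 6 Conclusions

For wide tanh networks and unrestricted reference datasets, the stationarity guarantee of [1] cannot be strengthened to a guarantee of small loss. Second-order optimality and agreement on the reference data do not suffice either. Inputs on which different networks coincide can lock their hidden layers, and for one hidden layer the worst-case width needed to prevent traps grows linearly with the reference dataset.

It remains open whether traps are typical for unperturbed random reference data, how large $\rho$ must be, and which other activations behave in this way.

## Broader Impact

The reference dataset is usually regarded as harmless because it has no labels. Our results show that a supplier who knows the starting weights can, in principle, use it to obstruct training. The construction requires that knowledge, although we do not prove that withholding it is a sufficient defense.

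# Supplementary Material

## 7 Proof of Lemma 6

Condition on $\|x\|$ and rescale, so that $x$ is uniform on the unit sphere. The rescaled map $\Delta$ is odd and continuous. Let $g(x)$ be the distance from $x$ to its zero set on this sphere.

Generate $x$ by choosing a uniform $(c+1)$-dimensional subspace and then a uniform unit vector in it. By the Borsuk–Ulam theorem, an odd continuous map $S^c\to\mathbb R^c$ has a zero. Hence the unit sphere of the subspace contains a zero of $\Delta$. For $\epsilon\le1$, that sphere is covered by at most $(3/\epsilon)^{c+1}$ caps of Euclidean radius $\epsilon$, all of equal measure. Therefore

$$
\Pr(g\le\epsilon)\ge(\epsilon/3)^{c+1}.
$$

The function $g$ is 1-Lipschitz. If $\mu$ is its median, Lévy's inequality [21] and $d\ge3$ give

$$
\Pr(|g-\mu|\ge t)\le2e^{-(d-2)t^2/2}\le2e^{-dt^2/6}.
$$

Comparing the two bounds at $\epsilon=d^{-1/2}$ yields $\mu=O(\sqrt{c\log d/d})$. Applying Lévy's inequality again with $t=\sqrt{6\log(2/\alpha)/d}$ proves the lemma. ∎

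## 8 Proof of Lemma 7

Nondegeneracy holds almost everywhere by (1). Let $\mathcal B$ be the open set of pairs $(U,x)$, where $U$ collects injective hidden weight matrices and $x\ne0$. On $\mathcal B$, each $\tau^n_\ell(x)$ is nonzero and its Jacobian $J^n=D_x\tau^n_\ell(x)$ has rank $d$. In particular, the linear map from $V=(V^n)_n$ to $\Delta(x)$ is onto. Thus

$$
\mathcal I=\{(U,V,x):(U,x)\in\mathcal B,\ \Delta(x)=0\}
$$

is a smooth vector bundle over $\mathcal B$. We first show that almost every point of $\mathcal I$ is regular. By countability, it suffices to treat one nonzero $q\in\mathbb Q^H$.

Choose a neuron $i$ with $q_i\ne0$ in the deepest layer on which $q$ is nonzero. Its incoming weights affect no other term of $q\cdot u$. The Jacobian of the preceding layer is nonzero, so $\nabla_x(q\cdot u)$ is a nonconstant affine function of these weights. It is therefore nonzero for almost every $(U,x)$.

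Fix such a pair. Set $V^N=0$, and for $n<N$ restrict the rows of $V^n$ to be orthogonal to $\tau^n_\ell(x)$. Then $\Delta(x)=0$. Each row of $D_x\Delta$ belonging to device $n$ can be chosen freely in
$$\{a^TJ^n:a\perp\tau^n_\ell(x)\},$$
a space of dimension at least $d-1\ge c+1$. Choose the $c$ rows successively, each outside the span of $\nabla_x(q\cdot u)$ and the earlier rows.

It follows that some $(c+1)\times(c+1)$ minor of these vectors is a nonzero polynomial on the fiber over $(U,x)$. This minor is nonzero almost everywhere on that fiber. Hence the nonregular points form a null subset of $\mathcal I$.

Now project $\mathcal I$ onto $(U,V)$. The fibers of this projection are the agreement sets. By Sard's theorem, for almost every $(U,V)$ the projection is a submersion at every point of the fiber. Cover the open set on which it is a submersion by countably many product charts. Fubini's theorem shows that the nonregular points are null in almost every fiber. Their complement in such a fiber is dense. ∎

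## 9 Proof of Lemma 8

We use Ax's theorem [17] in the following form. If $a_1,\dots,a_H\in\mathbb C[[t_1,\dots,t_r]]$ have no constant terms and are linearly independent over $\mathbb Q$, then

$$
\operatorname{trdeg}_{\mathbb C}\mathbb C(a_1,\dots,a_H,e^{a_1},\dots,e^{a_H})\ge H+\operatorname{rank}(\partial a_i/\partial t_j).
$$

**Step 1: polynomial relations on the agreement set.** Near the regular point, $Z$ is an analytic manifold of dimension $r=d-c$. Let $x(t)$ be a local analytic parametrization centered at that point. Put

$$
a_i(t)=2\big(u_i(x(t))-u_i(x(0))\big),\qquad T_i(t)=\tanh u_i(x(t)).
$$

If $q\cdot a\equiv0$ for a nonzero rational $q$, then $\nabla_x(q\cdot u)$ annihilates $\ker D_x\Delta$ at $x(0)$. This contradicts regularity, so the $a_i$ are linearly independent over $\mathbb Q$. Their Jacobian has rank $r$ because the first layers are injective.

Each $a_i$ is an affine function of $(x,T)$, and $e^{a_i}$ is a constant multiple of $(1+T_i)/(1-T_i)$. Ax's theorem therefore gives

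$$
\operatorname{trdeg}_{\mathbb C}\mathbb C\big(x(t),T(t)\big)\ge H+d-c. \tag{7}
$$

From now on, regard $x$ and $T=(\tau^j_l)_{j,l}$ as independent variables. The points $(x(t),T(t))$ lie in the affine space

$$
\mathcal A=\{(x,T):V^1\tau^1_\ell+v^1=\dots=V^N\tau^N_\ell+v^N\}.
$$

Each $V^j$ has rank $k$, so $\dim\mathcal A=H+d-c$. By (7), a system of affine coordinates on $\mathcal A$ is algebraically independent along $(x(t),T(t))$. Consequently, every polynomial in $(x,T)$ that vanishes along $\Sigma$ vanishes on all of $\mathcal A$.

**Step 2: the last pre-activations do not move.** Write $\odot$ for the entrywise product, and take squares entrywise. For each device, the chain rule expresses $\dot u_l$ as a polynomial $\gamma_l$ and $\dot f$ as a polynomial $P$:

$$
\gamma_1=\dot U_1x+\dot b_1,\qquad \gamma_l=\dot U_l\tau_{l-1}+\dot b_l+U_l\big((1-\tau_{l-1}^2)\odot\gamma_{l-1}\big), \tag{8}
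$$

$$
P=\dot V\tau_\ell+\dot v+V\big((1-\tau_\ell^2)\odot\gamma_\ell\big).
$$

Here $\gamma_l$ involves only $x$ and that device's variables $\tau_1,\dots,\tau_{l-1}$. By Step 1, $P^n=P^m$ on $\mathcal A$.

Fix arbitrary real values of $x$ and of the variables below the last hidden layer. They extend to a point of $\mathcal A$. For $\nu\in\ker V^n$, replacing $\tau^n_\ell$ by $\tau^n_\ell+\lambda\nu$ keeps the point in $\mathcal A$ and leaves $P^m$ unchanged. The coefficient of $\lambda^2$ in $P^n$ must vanish, so

$$
V^n(\nu^2\odot\gamma^n_\ell)=0\qquad\text{for all }\nu\in\ker V^n. \tag{9}
$$

Suppose that $\gamma^n_{\ell,i}\ne0$. Choose a row $w$ of $V^n$ with $w_i\ne0$, and let $D=\operatorname{diag}(w\odot\gamma^n_\ell)$. By (9), $\nu^TD\nu=0$ on $\ker V^n$. By polarization, $D$ maps $\ker V^n$ into its orthogonal complement, which is the row space of $V^n$.

Any $k$ columns of $V^n$ are independent. Hence there is $\nu\in\ker V^n$ with $\nu_i=1$ and at most $k$ other nonzero entries. Then $D\nu$ is a nonzero vector in the row space with at least $h-k-1\ge k$ zero entries. This contradicts the independence of the corresponding $k$ columns.

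Thus $\gamma^n_\ell$ is the zero polynomial. The same holds for device $m$.

**Step 3: the hidden weights do not move.** Suppose that $\gamma_l\equiv0$ with $l\ge2$. In (8), the coefficient of $\tau_{l-1,i}^2$ is $-\gamma_{l-1,i}$ times the $i$-th column of $U_l$. That column is nonzero, so $\gamma_{l-1}\equiv0$. Equation (8) then gives $\dot U_l=0$ and $\dot b_l=0$. Descending to $\gamma_1\equiv0$ gives $\dot U_1=0$ and $\dot b_1=0$ as well.

**Step 4: the output layers move together.** We are left with
$$\dot V^n\tau^n_\ell+\dot v^n=\dot V^m\tau^m_\ell+\dot v^m\qquad\text{on }\mathcal A.$$
Moving along $\ker V^j$ shows that $\dot V^j=A_jV^j$ for some matrix $A_j$, for $j\in\{n,m\}$. Put $e_j=\dot v^j-A_jv^j$. The common logit vector $f$ takes every value in $\mathbb R^k$ on $\mathcal A$, and $A_nf+e_n=A_mf+e_m$. Hence $(A_n,e_n)=(A_m,e_m)$. ∎

## 10 Proof of Lemma 9

Let $\Psi\in\mathbb R^{M\times k}$ have rows $\varphi_i$. By Lemma 11, for almost all hidden weights the linear map $(V^n)_n\mapsto\Psi$ is onto. It therefore suffices to prove the claims for almost every $\Psi$. Part 1 is then immediate.

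For part 2, let $\hat s_i=\pi(A^*\varphi_i+e^*)$. Let $Y\in\mathbb R^{M\times k}$ be the residual matrix, with entries $Y_{ij}=\hat s_{ij}-\mathbf 1\{y_i=j\}$. Stationarity says that

$$
Y^T[\Psi,\mathbf 1]=0. \tag{10}
$$

In particular, class $j$ occurs $\sum_i\hat s_{ij}>0$ times, including for $j=K$. Thus $M\ge K$, and $[\Psi,\mathbf 1]$ has full column rank by part 1. The cross-entropy has a positive definite Hessian in the $k$ logits, so the Hessian of (4) is positive definite.

Next, $Y$ has rank $k$. Suppose that $Ya=0$, and set $a_K=0$. Then $a_{y_i}=\sum_j\hat s_{ij}a_j$ for every $i$. Choose an example whose label maximizes $a$. Since all probabilities are positive, $a$ is constant and hence zero. This argument applies to any positive probability vectors $\hat s_i$.

Suppose now that $A^*$ is singular. Up to one of finitely many permutations of its columns, it has a kernel vector $(w,1)$. Write $\Psi=[\Psi',\psi]$ and $\tilde\Psi=\Psi'-\psi w^T$. If $A'$ consists of the first $k-1$ columns of $A^*$, then $\Psi A^{*T}=\tilde\Psi A'^T$. Hence $(A',e^*)$ minimizes the logistic regression loss with the full-rank design $[\tilde\Psi,\mathbf 1]$.

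By strict convexity and the implicit function theorem, the matrices $\tilde\Psi$ for which this design has full rank and a minimizer exists form an open set. On this set, the residual matrix is a smooth function $Y(\tilde\Psi)$ of rank $k$. Equation (10) requires $Y(\tilde\Psi)^T\psi=0$. The triples $(w,\tilde\Psi,\psi)$ satisfying this condition form a manifold of dimension

$$
(k-1)+M(k-1)+(M-k)=Mk-1.
$$

Its image under the smooth map $(w,\tilde\Psi,\psi)\mapsto[\tilde\Psi+\psi w^T,\psi]$ is null in $\mathbb R^{M\times k}$. This proves part 2.

For part 3, consider the sublevel set of (4) determined by its value at $(0,0)$. It is closed and convex, and it is unbounded if no minimizer exists. It then contains a ray from the origin. The cross-entropy stays bounded on this ray only if every label has a largest logit. ∎

## 11 Proof of Theorem 3

Take $\theta^\circ$ satisfying Lemmas 7 and 9. Since $A^*$ is invertible, $\theta^*$ is nondegenerate and has the same agreement set and regular points as $\theta^\circ$.

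Let $E\subset\mathbb R^{Np}$ be the space of directions at $\theta^*$ that vanish on the hidden layers and satisfy (6) for all devices with a common $(A,e)$. It has dimension $K(K-1)$, and $\theta^*+E$ is the family of recalibrations of $\theta^\circ$.

**Choice of the reference dataset.** Apply Lemma 6 with $\alpha=\delta/Q$, take a union bound, and use the density of regular points. With probability at least $1-\delta$, each $x_j$ has a regular point that satisfies (5) strictly, with $C_0=2C_1$. Let $\Sigma_j$ be a connected analytic neighborhood of this point in $Z$, small enough that all its points satisfy (5).

We choose $x'_j\in\Sigma_j$ in order. For $n<N$, let $E_{n,j}\subset\mathbb R^{2p}$ consist of the directions $(\dot\theta^n,\dot\theta^N)$ at $\theta^*$ for which $\dot f^n=\dot f^N$ at $x'_1,\dots,x'_j$. This space always contains the $K(K-1)$-dimensional space of recalibration directions of the pair.

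If $E_{n,j-1}$ is larger than that space, select a direction in it that is not a recalibration. By Lemma 8, the corresponding analytic function $\dot f^n-\dot f^N$ is not identically zero on $\Sigma_j$. Its zero set is therefore null in $\Sigma_j$. Choose $x'_j$ outside these at most $N-1$ null sets, and distinct from the earlier points.

At each step, every space that is still too large loses a dimension. Since $Q\ge2p-K(K-1)$, each $E_{n,Q}$ contains only recalibration directions. The pair $(A,e)$ is determined by $\dot\theta^N$, so it is the same for all $n$. We conclude that

$$
\dot f^1=\dots=\dot f^N\text{ on }\mathcal D_r\quad\Longleftrightarrow\quad\dot\theta\in E. \tag{11}
$$

Because $\mathcal D_r\subset Z$, the function $R$ vanishes on $\theta^*+E$. In particular,

$$
\dot\theta^T\nabla^2R(\theta^*)\dot\theta=2\sum_{x\in\mathcal D_r}\sum_n\|\dot s^n(x)-\dot{\bar s}(x)\|^2 .
$$

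At a reference point all devices have the same logits, and $D\pi$ is injective. By (11), the kernel of this quadratic form is exactly $E$.

**Part 1.** Write $\theta=\theta^*+\xi+\zeta$ with $\xi\in E$ and $\zeta\perp E$. Both $R$ and $\nabla R$ vanish when $\zeta=0$. Taylor's formula gives $R=\zeta^TG(\xi,\zeta)\zeta$, where $G$ is smooth and symmetric and $G(0,0)\succ0$. By Lemma 9, $\nabla_\xi L(\theta^*)=0$ and $\nabla^2_{\xi\xi}L(\theta^*)\succ0$.

Choose $r_0,\lambda,\kappa,C>0$, independent of $\rho$, such that
$$G\succeq\lambda I,\qquad \nabla^2_{\xi\xi}L\succeq2\kappa I,\qquad \|\nabla L\|\le C$$
on the ball of radius $2r_0$ around $\theta^*$. On this ball,

$$
L(\theta)\ge L^*+\kappa\|\xi\|^2-C\|\zeta\|,\qquad R(\theta)\ge\lambda\|\zeta\|^2. \tag{12}
$$

For $\rho\lambda\ge2\kappa$, completing the square gives

$$
F(\theta)\ge L^*+\kappa\|\theta-\theta^*\|^2-\frac{C^2}{2\rho\lambda}. \tag{13}
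$$

Let $\theta_\rho$ minimize $F$ on the closed ball of radius $r_0$. Then $F(\theta_\rho)\le F(\theta^*)=L^*$. By (13), $\theta_\rho\to\theta^*$, so $\theta_\rho$ is interior for large $\rho$. By (12), its normal component satisfies $\|\zeta\|\le C/(\rho\lambda)$, and hence $L(\theta_\rho)\ge L^*-C^2/(\rho\lambda)$.

Differentiating $R=\zeta^TG\zeta$ and using $\|\zeta\|=O(1/\rho)$, we obtain at $\theta_\rho$

$$
\nabla^2_{\xi\xi}F\succeq(2\kappa-O(1/\rho))I,\qquad \nabla^2_{\xi\zeta}F=O(1),\qquad \nabla^2_{\zeta\zeta}F\succeq(2\rho\lambda-O(1))I .
$$

Taking a Schur complement shows that $\nabla^2F(\theta_\rho)\succ0$ for large $\rho$.

Finally, $h\ge M$ and Lemma 11 provide one network whose last hidden layer is linearly independent on all the private inputs. Its output layer can make the total private loss arbitrarily small. Giving this network to every device makes $R=0$. Thus $\inf F=0$.

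**Part 2.** We may assume $r\le r_0$. Fix $\rho$ so large that (13) holds and $C^2/(2\rho\lambda)\le\kappa r^2\delta'/2$. Below, $C'$ denotes constants that may depend on the instance and on $\rho$, but not on the step sizes.

Let $T$ be the first time at which $\|\theta_t-\theta^*\|>r$. For small enough $\bar\eta$, we have $2\beta\eta_t\le\min_nw_{n,n}$. Then (3) is a convex combination, so all $z^n_t(x)$ remain probability vectors. Before time $T$, the steps in $\theta$ have length at most $C'\eta_t$. After decreasing $\bar\eta$, we therefore have $\|\theta_{t\wedge T}-\theta^*\|\le2r_0$ for all $t$.

Let $\bar z_t$ be the average of the $z^n_t$, and put
$$\omega_t=\sum_{x\in\mathcal D_r}\Big(\sum_n\|z^n_t(x)-\bar z_t(x)\|^2\Big)^{1/2}.$$
The devices initially agree on $\mathcal D_r$, so $\omega_1=0$. The matrix $W^TW$ is positive semidefinite, doubly stochastic and irreducible, which implies $\|W-\mathbf 1\mathbf 1^T/N\|<1$. Each reference point is sampled with a fixed positive probability. Hence (3) gives
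$$\mathbb E\omega_{t+1}\le\mu\,\mathbb E\omega_t+C'\eta_t$$
for some $\mu<1$. Summing this recursion and using $2\eta_t\eta_j\le\eta_t^2+\eta_j^2$ yields

$$
\sum_t\eta_t\,\mathbb E\omega_t\le C'\bar\eta. \tag{14}
$$

We use the Lyapunov function of [1],

$$
\Phi(\theta,\bar z)=L(\theta)+\rho\sum_{x,n}\|s^n(x)-\bar z(x)\|^2=F(\theta)+\rho N\sum_x\|\bar s(x)-\bar z(x)\|^2 .
$$

Write $\Phi_t=\Phi(\theta_t,\bar z_t)$, so that $\Phi_1=L^*$. For $t<T$, equation (2) shows that the expected increment of $\theta$, given the past, is $-\eta_t(\nabla_\theta\Phi+O(\omega_t))$. By (3), the increment of $\bar z(x)$ is a nonpositive multiple of $\bar z(x)-\bar s(x)$, and hence of $\nabla_{\bar z(x)}\Phi$. Smoothness on the compact region now gives

$$
\mathbb E[\Phi_{t+1}\mid\text{past}]\le\Phi_t+C'(\eta_t\omega_t+\eta_t^2)\qquad\text{on }\{t<T\}.
$$

By (14), $\mathbb E\Phi_{t\wedge T}\le L^*+C'\bar\eta$. On the other hand, $\Phi\ge F$ and (13) imply

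$$
\mathbb E\Phi_{t\wedge T}\ge L^*+\kappa r^2\Pr(T\le t)-\kappa r^2\delta'/2 .
$$

Choose $\bar\eta$ with $C'\bar\eta\le\kappa r^2\delta'/2$ and let $t\to\infty$. Then $\Pr(T<\infty)\le\delta'$. ∎

## 12 Proofs of Proposition 4 and Corollary 5

**Proof of Proposition 4.** Let $h\ge Q+M$, and suppose that $B$ is a trap of $F$. By Lemma 11, there is an interior point $\theta$ of $B$ with $F(\theta)<\min_{\partial B}F$ at which each device's last hidden layer is linearly independent on its distinct private and reference inputs. Choose $\theta'$ with $F(\theta')<\min_BF$.

On these inputs, interpolate linearly from the soft-decisions of $\theta$ to those of $\theta'$. The corresponding logits vary continuously. By linear independence, they can be realized by a continuous path from $\theta$ that changes only the matrices $V^n$.

The objective is convex as a function of the soft-decisions, so it never exceeds $F(\theta)$ on this path. Its final value is $F(\theta')$, so the path leaves $B$. It must then cross $\partial B$, a contradiction.

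The same argument for a single network on at most $M\le h$ inputs covers the weight-sharing objective and each $L_n$. ∎

**Proof of Corollary 5.** For large $Q$, the upper bound is Proposition 4. For the lower bound, take $h=\lfloor Q/(2(d+K))\rfloor$, which satisfies (1) for large $Q$. Here $p=h(d+K)+K-1$, so
$$2p-K(K-1)\le2h(d+K)\le Q.$$
To apply Theorem 3, it remains to show that (4) has a minimizer for a set of $\theta^\circ$ of positive measure.

Each class has at least $k+1$ examples. By Lemma 11, there is a nonempty open set of bias-free weights for which the logit vectors of every class contain the origin in the interior of their convex hull. Suppose that $(A,e)$ is as in Lemma 9(3). On a neighborhood of the origin, every entry of $(A\varphi+e,0)$ is then a largest entry. This forces $(A,e)=0$, a contradiction. Hence (4) has a minimizer almost everywhere on this open set. ∎

## 13 Proof of Theorem 10

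Define

$$
S=\sup_{A,e}\frac1M\sum_i\pi(A\varphi_i+e)_{y_i}\ \ge\ \frac1K .
$$

We first show that $S\to1/K$ in probability as $\min\{M,d\}\to\infty$, uniformly over the networks. Condition on $\theta^\circ$ and on the private inputs, which fixes the vectors $\varphi_i$.

Let $\Gamma_i\in\mathbb R^K$ have independent standard Gumbel entries, independent of everything else. The label
$$\hat y_i=\arg\max\big((A\varphi_i+e,0)+\Gamma_i\big)$$
has distribution $\pi(A\varphi_i+e)$. Break ties by the smallest index, and let $\mathcal C_\Gamma$ be the set of label vectors obtained as $(A,e)$ varies. With $\operatorname{acc}(\hat y)=\frac1M\sum_i\mathbf 1\{\hat y_i=y_i\}$, we have

$$
S\le\mathbb E_\Gamma\max_{\hat y\in\mathcal C_\Gamma}\operatorname{acc}(\hat y). \tag{15}
$$

On any $m$ indices, a member of $\mathcal C_\Gamma$ is determined by the signs of at most $mK^2$ affine functions of at most $K^2$ variables. There are at most $(2mK^2+1)^{K^2}$ such sign patterns.

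We now use Dudley's packing argument [22]. Fix $\alpha\in(0,1)$. Take a maximal subset of $\mathcal C_\Gamma$ whose members differ pairwise in more than $\alpha M$ positions, and let $J$ be its size. If $J\ge2$, then $m=\lceil2\log J/\alpha\rceil$ random indices distinguish all its members with positive probability. Hence $J\le(2mK^2+1)^{K^2}$, which bounds $J$ by a constant $J_0(\alpha,K)$. This subset can be chosen independently of $g_1,\dots,g_K$.

Let $\varrho_{ij}$ be the cosine of the angle between private inputs $i$ and $j$. Their labels are functions of two standard Gaussian vectors in $\mathbb R^K$ with cross-covariance $\varrho_{ij}I$. In the Hermite expansion, the covariance of the components of degree $a\ge1$ is multiplied by $\varrho_{ij}^a$. Thus any two indicators of these labels have covariance at most $|\varrho_{ij}|$.

For fixed $\hat y$, it follows that $\operatorname{acc}(\hat y)$ has mean $1/K$ and variance at most $M^{-2}\sum_{i,j}|\varrho_{ij}|$. The expectation of this bound over the inputs is at most $M^{-1}+d^{-1/2}$. Together with (15), this gives

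$$
\mathbb E\Big[S-\frac1K\Big]\le\alpha+\sqrt{J_0(\alpha,K)\,\big(M^{-1}+d^{-1/2}\big)} .
$$

Since $\alpha$ is arbitrary, Markov's inequality proves the claimed convergence.

It remains to consider the event $S\le1/K+\epsilon$, where $\epsilon=\min\{\varepsilon/K,\,1/(6K^2)\}$. We may assume $M>2K^4$. Constant predictions are limits of recalibrations, so every class has frequency at most $1/K+\epsilon$. Every class therefore has frequency at least $1/K-K\epsilon$.

Suppose that (4) has no minimizer, and take $(A,e)\ne0$ from Lemma 9(3). Group the classes according to equality of their affine logit functions. There are at least two groups. By Lemma 9(1), the logits of two given groups coincide on at most $k$ examples.

Thus, along $t(A,e)$ with $t\to\infty$, all but at most $K^3$ examples give their label a limiting probability equal to the reciprocal of its group's size. Summing over the groups yields

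$$
S\ge2\Big(\frac1K-K\epsilon\Big)-\frac{K^3}{M}>\frac1K+\epsilon,
$$

a contradiction. Hence a minimizer exists. By Jensen's inequality,

$$
\frac{L^*}{M}\ge-\log S\ge\log K-K\epsilon\ge\log K-\varepsilon .
$$

This proves the theorem. ∎

## 14 Auxiliary Lemma

The following fact is standard; compare [3, 4]. We include a proof because we also need its bias-free form.

**Lemma 11.** *Let $x_1,\dots,x_m$ be distinct inputs, with $m\le h$. For almost all hidden weights and biases, the vectors $\tau_\ell(x_1),\dots,\tau_\ell(x_m)$ are linearly independent. If the inputs are nonzero and distinct up to sign, the same holds for almost all hidden weights with zero biases.*

*Proof.* The minors of the feature matrix are analytic in the parameters, so one example suffices. Choose an affine function whose values on the inputs are nonzero and have distinct absolute values. In the second case, it can be chosen linear. Pass it through a single neuron in each of the first $\ell-1$ layers. The resulting numbers $t_1,\dots,t_m$ still have distinct nonzero absolute values.

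The functions $\lambda\mapsto\tanh(\lambda t_i)$ are linearly independent. Indeed, in a nontrivial combination, the term with the largest $|t_i|$ has a complex pole closer to the origin than any pole of the other terms. Hence there are real $\lambda_1,\dots,\lambda_m$ for which the matrix $(\tanh(\lambda_jt_i))_{i,j}$ is invertible. Use these multipliers for $m$ neurons of the last hidden layer. ∎
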